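# On exact TCTL synthesis for parametric timed automata with upper-bound invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact parameter synthesis is impossible for most classes of parametric timed automata. André, Lime and Ramparison achieved it for reachability, in exponential time, in automata whose only constraints are upper-bound invariants. We extend their theorem, still in exponential time, to a large fragment of TCTL under their pointwise semantics. The fragment contains all flat formulas and all nestings of EF and AG with Boolean operators, with arbitrary time bounds, even parametric ones. The numbers of clocks and parameters are unrestricted, and parameters are unbounded rationals. Emptiness is PSPACE-complete for the fragment and $\Pi_2^p$-complete for flat TCTL, and we determine the complexity of the three problems left open for AF, EG and AG. Just outside the fragment, emptiness is undecidable for untimed formulas of nesting depth two. For a fixed timed formula and sufficiently many parameters, it is undecidable with a single clock.

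## I. Introduction

A real-time system must often be verified before its timing constants are chosen. Parametric timed automata (PTAs) [AHV93] represent these constants by parameters. The *synthesis* problem asks for the parameter valuations that satisfy a property, and the *emptiness* problem asks whether there are none. Already for reachability (EF), emptiness is undecidable [AHV93], even with three clocks and one bounded parameter [Mil00]. Positive results come from two kinds of restrictions.

The first kind limits the number of variables. Over integer parameters, EF-emptiness is decidable with one parametric clock [AHV93, BBLS15], and in discrete time with two parametric clocks and one parameter [GH21]. Tan and Wang recently proved it undecidable with two clocks and two parameters [TW26].

The second kind limits the syntax. In L/U-PTAs, each parameter is used only in lower bounds or only in upper bounds. EF-emptiness is then decidable [HRSV02]. However, AF-emptiness is not, and the valuations satisfying EF need not form a finite union of polyhedra [JLR15]; see also [ALR22]. If all parameters are of the same kind, EF-synthesis is possible over the integers [BL09]. For L/U-PTAs without invariants, emptiness is decidable for flat TCTL [ALR18].

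The closest work is [ALR19], which introduces $\mathrm{PTA}_I^U$, the class of PTAs with no guards and only upper bounds in invariants. It gives an exponential-time algorithm for EF-synthesis over unbounded rational parameters. It also proves emptiness undecidable for $\mathsf{EG}\,\mathsf{AF}_{=0}$, with three clocks and one bounded parameter. It leaves open AF-, EG- and AG-emptiness, and asks for a better complexity for EF-synthesis. We know of no later answer to these questions.

**Contribution.** We define a fragment $\mathrm{TCTL}^{\downarrow}$ by restricting one argument of each until operator. For $\mathrm{PTA}_I^U$, with the semantics of [ALR19], we prove the following.

1. For every formula of $\mathrm{TCTL}^{\downarrow}$, the satisfying valuations form a finite union of polyhedra, computable in exponential time. Emptiness is PSPACE-complete (Theorem 2).
2. For flat TCTL, a quantified linear description of these valuations is computable in polynomial time. Emptiness is $\Pi_2^p$-complete for flat TCTL and for AF, and coNP-complete for EG. For untimed AG in the syntax of [ALR19], it is NL-complete (Theorem 3).
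3. If formulas are instead evaluated on time-divergent runs, the upper bounds of item 1 persist and cover all existential and all universal TCTL formulas (Theorem 4).
4. Relaxing either restriction of $\mathrm{TCTL}^{\downarrow}$ yields undecidability, for untimed formulas of depth two (Theorem 5). For a fixed timed formula of depth three, one clock suffices, at the price of a larger fixed number of parameters (Theorem 6).

Reachability can be decided on runs of duration zero [ALR19]. A formula such as $\mathsf{EF}_{\ge 1}$ cannot: when a parameter is small, a witness may have to repeat a cycle arbitrarily often. Our main tool is a normal form that summarizes any run by linearly many moves, whatever the parameter values (Theorem 1).

Without parameters, reachability relations of timed automata are definable in mixed real–integer arithmetic [CJ99, FQSW20], by formulas of polynomial size if there is one clock [CHT19]. Our formulas allow any number of clocks, contain the parameters as free variables, and need no integer variables. Accelerating cycles is a classical idea [CJ99], and our repetition of a cycle in small fractions is analogous to arguments for continuous Petri nets [BH17].

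**Outline.** Section II fixes the definitions. Section III proves the normal form, and Section IV derives the synthesis and complexity results. Section V treats undecidability. Section VI works out a small example, and Section VII concludes.

## II. Preliminaries

### A. Clocks, parameters and constraints

Let $X$ be a finite set of clocks and $P=\{p_1,\dots,p_M\}$ a set of parameters. A clock valuation is a map $w:X\to\mathbb R_+$, and valuations are ordered componentwise. The valuation $w+d$ adds $d$ to every clock, and $[w]_R$ sets the clocks of $R$ to $0$. A parameter valuation is a map $v:P\to\mathbb Q_+$.

A *term* is $\lambda=a_0+\sum_i a_ip_i$, with integer coefficients written in binary. Its *norm* is $\sum_{i\ge0}|a_i|$. A *constraint* is a conjunction of inequalities $x\bowtie\lambda$, with $x\in X$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The symbol $\lhd$ stands for $<$ or $\le$.

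### B. Parametric timed automata

**Definition 1.** A PTA $\mathcal A$ consists of clocks $X$, parameters $P$, a finite set $L$ of locations labeled with sets of propositions, an initial location, an invariant $I(\ell)$ for each $\ell\in L$, and a finite set $E$ of edges $(\ell,g,R,\ell')$. Invariants and guards $g$ are constraints, and $R\subseteq X$. The PTA is a $\mathrm{PTA}_I^U$ if all guards are true and all inequalities in invariants have the form $x\lhd\lambda$.

A PTA is *bounded* if each parameter is restricted to a bounded interval with integer endpoints.

Fix $v$. A *state* of $v(\mathcal A)$ is a pair $(\ell,w)$ with $w\models I(\ell)$. The initial state has all clocks at $0$, and we assume that it exists for every $v$. A *step* with delay $d\ge0$ along $(\ell,g,R,\ell')$ leads from $(\ell,w)$ to $(\ell',[w+d]_R)$, provided that $w+d\models I(\ell)\wedge g$ and that the latter pair is a state.

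A *run* is a finite or infinite sequence of consecutive steps, starting in any state. We write $s_i=(\ell_i,w_i)$ for its states, from $i=0$, and $e_i,d_i$ for the edge and delay leading to $s_i$. The *date* of $s_i$ is $t_i=d_1+\dots+d_i$, and the *duration* of a finite run is its last date. A *deadlock* is a state with no step. A run is *maximal* if it is infinite or ends in a deadlock.

### C. Timed CTL

TCTL [ACD93] is built from propositions with Boolean operators, $\mathsf E\,\varphi\,\mathsf U_{\bowtie\lambda}\,\psi$ and $\mathsf A\,\varphi\,\mathsf U_{\bowtie\lambda}\,\psi$. We use the pointwise semantics of [ALR19]. A run satisfies $\varphi\,\mathsf U_{\bowtie\lambda}\,\psi$ if there is $j\ge1$ such that $t_j\bowtie v(\lambda)$, $s_j\models\psi$, and $s_k\models\varphi$ for all $k<j$. The quantifiers $\mathsf E$ and $\mathsf A$ range over the maximal runs from the current state.

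As usual, $\mathsf{EF}\varphi=\mathsf E\top\mathsf U\varphi$, $\mathsf{AF}\varphi=\mathsf A\top\mathsf U\varphi$, $\mathsf{AG}=\neg\mathsf{EF}\neg$ and $\mathsf{EG}=\neg\mathsf{AF}\neg$. An omitted subscript means $\ge0$, and a formula without subscripts is *untimed*. A formula is *flat* if both arguments of every until are propositional.

### D. Problems

The *solution set* of $(\mathcal A,\varphi)$ is the set of valuations $v$ for which the initial state of $v(\mathcal A)$ satisfies $\varphi$.

> **Synthesis.** Given $\mathcal A$ and $\varphi$, compute the solution set.
>
> **Emptiness.** Given $\mathcal A$ and $\varphi$, decide whether the solution set is empty.

Polyhedra are defined by finitely many strict or non-strict linear inequalities with integer coefficients.

An instance is *standard* if the parameters have coefficients in $\{0,1\}$ in $\mathcal A$ and the time bounds of $\varphi$ are natural numbers. This is the syntax of [ALR19]. All our hardness results use standard instances. Our algorithms accept arbitrary terms, except in Theorem 3(c).

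## III. The shape of runs under upper bounds

In this section, we fix a $\mathrm{PTA}_I^U$, a valuation $v$, and a set $D$ of states that is *downward closed*: if $(\ell,w)\in D$ and $u\le w$, then $(\ell,u)\in D$. A *$D$-run* is a run whose states, except possibly the first, belong to $D$.

### A. Replaying runs

An edge with source $\ell$ is *enabled at* $u$ if it gives a one-step $D$-run with delay $0$ from $(\ell,u)$. The edge can be taken with delay $d$ from $(\ell,w)$ in a $D$-run iff it is enabled at $w+d$. Invariants are upper bounds and resets preserve the order, so the valuations at which an edge is enabled form a downward closed set. Induction on the steps gives the following lemma.

**Lemma 1.** *Consider a $D$-run from $(\ell,w)$, and let $u\le w$. The same edges, with the same or smaller delays, form a $D$-run from $(\ell,u)$. At each position, its valuation is at most that of the original run.*

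We call this *replaying* the run.

Let $N=|L|(|X|+1)$. In a run of duration zero, the valuation changes only when a nonzero clock is reset. Such a run therefore visits at most $N$ distinct states.

### B. Hops and slides

**Definition 2.** A *hop* is a finite $D$-run, possibly empty, with at most one nonzero delay.

Let $R\subseteq X$, let $w$ vanish on $R$, and let $\delta>0$. There is a *slide* of duration $\delta$ from $(\ell,w)$ to $(\ell,[w+\delta]_R)$ if, for some $\varepsilon\in(0,\delta]$, there is a hop of duration $\varepsilon$ from $(\ell,[w+\delta-\varepsilon]_R)$ to $(\ell,[w+\delta]_R)$.

A slide thus lets time pass while the clocks of $R$ stay at zero, and only its final portion has to be certified. By cutting loops out of its two parts of duration zero, any hop can be shortened to at most $2N$ steps with the same endpoints and duration.

**Lemma 2.** *Every slide is realized by a $D$-run with the same endpoints and duration.*

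*Proof.* If $\varepsilon=\delta$, the hop is such a run. Assume $\varepsilon<\delta$. The hop has exactly one nonzero delay, equal to $\varepsilon$. The clocks of $R$ end at $0$, so each is reset after this delay. The other clocks end above $\varepsilon$, so none of them is reset.

Let $0\le\theta\le\delta-\varepsilon$ and $0<\eta\le\varepsilon$. By Lemma 1, the hop can be replayed from $(\ell,[w+\theta]_R)$ with delay $\eta$ instead of $\varepsilon$, and it then ends in $(\ell,[w+\theta+\eta]_R)$. Choose an integer $k$ with $\eta=(\delta-\varepsilon)/k\le\varepsilon$. Perform $k$ such replays from $(\ell,w)$, followed by the hop itself. ∎

The next lemma finds hops in a run whose edges all recur.

**Lemma 3.** *Consider a $D$-run with $h$ steps, and let $1\le b<h$. Assume that*

$$S:=\{e_1,\dots,e_h\}=\{e_{b+1},\dots,e_h\}$$

*and that the edges of $S$ form a strongly connected graph. Let $R$ be the set of clocks reset by edges of $S$, and put $u_\theta=[w_0+\theta]_R$. For every location $q$ of this graph:*

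*(a) there is a hop of duration $0$ from $(\ell_0,w_0)$ to $(q,u_0)$;*

*(b) if $1\le i\le b$ and $t_{i-1}\le\theta<t_i$, there is a hop of duration $t_i-\theta$ from $(q,u_\theta)$ to $(q,u_{t_i})$.*

*Proof.* Let $0\le\theta\le t_b$. Each edge of $S$ is some $e_k$ with $k>b$, and is therefore enabled at $w_{k-1}+d_k$. On a clock $x\notin R$, this valuation equals $w_0(x)+t_k$. Hence it dominates $u_\theta$, and the edge is enabled at $u_\theta$. Taking the edge with delay zero leaves $u_\theta$ unchanged. Strong connectivity gives:

> (∗) For $0\le\theta\le t_b$, any two locations of the graph are joined by a $D$-run of duration $0$ whose valuation is constantly $u_\theta$.

For (a), replay $e_1,\dots,e_h$ with zero delays. This leads to $(\ell_h,u_0)$, and (∗) leads on to $q$.

For (b), first go from $q$ to $\ell_{i-1}$ by (∗). We have

$$u_\theta+(t_i-\theta)\le w_{i-1}+d_i,$$

because the two sides agree outside $R$ and $t_i-\theta\le d_i$. So $e_i$ can be taken with delay $t_i-\theta$, and the resulting valuation is at most $w_i$. Replay $e_{i+1},\dots,e_h$ with zero delays. These edges include all of $S$, so they reset exactly $R$ and lead to $(\ell_h,u_{t_i})$. Return to $q$ by (∗). ∎

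### C. A normal form

**Theorem 1.** *There is a $D$-run of duration $\delta$ from $s$ to $s'$ iff there is a sequence of at most $3|E|$ hops and slides from $s$ to $s'$ of total duration $\delta$.*

*Proof.* The "if" direction is Lemma 2. For the converse, we show by induction on $m$ that $3m$ moves suffice for a run using at most $m$ distinct edges. The empty run needs none.

Consider a run with $n\ge1$ steps. Let $b+1$ be the first position that is the last occurrence of its edge. If $t_b=0$, the first $b+1$ steps form a hop. The remaining steps avoid $e_{b+1}$, and the induction hypothesis applies to them.

Assume $t_b>0$, so that $b\ge1$. Each of $e_1,\dots,e_b$ has its last occurrence after position $b$. Let $h$ be the largest of these last occurrences. Then $\{e_1,\dots,e_h\}=\{e_{b+1},\dots,e_h\}$.

These edges form a strongly connected graph. Indeed, $e_h=e_j$ for some $j\le b$, and $e_1=e_k$ for some $k$ with $b<k\le h$. The part of the run between positions $j$ and $k-1$ therefore leads from $\ell_j=\ell_h$ to $\ell_{k-1}=\ell_0$, which closes the walk $\ell_0,\dots,\ell_h$.

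Apply Lemma 3 with $q=\ell_b$. Part (a) gives a hop to $(\ell_b,u_0)$. Let $i\le b$ be the last index with $d_i>0$, so that $t_i=t_b$. Part (b) with $\theta=t_{i-1}$ certifies a slide of duration $t_b$ from $(\ell_b,u_0)$ to $(\ell_b,u_{t_b})$.

Now $u_{t_b}=[w_b]_R\le w_b$. Replay steps $b+1,\dots,n$ from this state, with their original delays. They reset every clock of $R$, so the replay ends exactly in $s_n$. Its first step is a hop, and the remaining steps avoid $e_{b+1}$. The induction hypothesis concludes. ∎

## IV. A decidable fragment of TCTL

### A. The fragment

**Definition 3.** Let $\pi$ range over propositional formulas. *Monotone* formulas $\mu$ and formulas $\varphi$ of $\mathrm{TCTL}^{\downarrow}$ are given by

$$\mu::=\pi\mid\mu\wedge\mu\mid\mu\vee\mu\mid\mathsf E\,\mu\,\mathsf U_{\bowtie\lambda}\,\mu,$$

$$\varphi::=\pi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf E\,\mu\,\mathsf U_{\bowtie\lambda}\,\varphi\mid\mathsf A\,\varphi\,\mathsf U_{\bowtie\lambda}\,\neg\mu .$$

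Up to Boolean rewriting, $\mathrm{TCTL}^{\downarrow}$ contains the monotone formulas and the flat formulas. It is closed under Boolean operators, $\mathsf{EF}_{\bowtie\lambda}$ and $\mathsf{AG}_{\bowtie\lambda}$. For example, it contains the bounded response property $\mathsf{AG}(\mathit{req}\to\mathsf{AF}_{\le p}\,\mathit{ack})$.

The states satisfying a monotone formula form a downward closed set. This follows by induction, replaying a witness with its original delays. Section III therefore applies with $D$ the set of states satisfying $\mu$, and we speak of *$\mu$-runs*.

### B. Translation into difference formulas

A *difference formula* is a first-order formula over the reals with atoms $z-z'\lhd\lambda$ and $0\lhd\lambda$. Parameters are never quantified in it. Boolean variables, and hence variables ranging over locations, can be simulated by atoms $z<z'$ on fresh variables.

We use the usual representation of clocks by their reset dates. A *configuration* $\gamma=(\ell,t,(r_x)_{x\in X})$ denotes the state with location $\ell$ and clock values $t-r_x$. Every configuration below is implicitly required to denote a state, which is a quantifier-free condition.

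**Lemma 4.** *For every $\varphi\in\mathrm{TCTL}^{\downarrow}$, there is a difference formula $[\![\varphi]\!](\gamma)$ which, for every $v$, holds iff the state denoted by $\gamma$ satisfies $\varphi$. It is given by one definition per subformula, and these definitions are computable in polynomial time. In particular, its quantifier depth is polynomial.*

*If $\pi,\pi'$ are propositional, then $[\![\mathsf E\,\pi\,\mathsf U_{\bowtie\lambda}\,\pi']\!]$ and $\neg[\![\mathsf A\,\pi\,\mathsf U_{\bowtie\lambda}\,\pi']\!]$ are existential formulas of polynomial size.*

*Proof.* Propositions and Boolean operators are immediate. We first define some auxiliary formulas.

The quantifier-free formula $\mathrm{Step}(\gamma,\gamma')$ says that $t\le t'$ and that there is an edge from $\ell$ to $\ell'$, with reset set $R$, such that:

- the values $t'-r_x$ satisfy $I(\ell)$;
- $r'_x=t'$ for $x\in R$, and $r'_x=r_x$ otherwise.

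By Lemma 1, a state is a deadlock iff it has no step with delay zero. This is also a quantifier-free condition, which we call $\mathrm{Dead}(\gamma)$.

The formula $\mathrm{Hop}_\mu(\gamma,\gamma')$ asserts the existence of configurations $\gamma=\gamma_0,\dots,\gamma_{2N}=\gamma'$. Each consecutive pair is equal or satisfies $\mathrm{Step}(\gamma_{i-1},\gamma_i)\wedge[\![\mu]\!](\gamma_i)$, and $t_{i-1}<t_i$ holds for at most one $i$.

The formula $\mathrm{Slide}_\mu(\gamma,\gamma')$ is

$$\exists\gamma''.\ \ell=\ell''=\ell'\ \wedge\ t\le t''<t'\ \wedge\ \mathrm{Hop}_\mu(\gamma'',\gamma')\ \wedge\ \bigwedge_{x\in X}\Big((r_x=t\wedge r''_x=t''\wedge r'_x=t')\ \vee\ r_x=r''_x=r'_x\Big).$$

Let $\mathrm{Reach}_\mu$ be the $3|E|$-fold composition of $\mathrm{Hop}_\mu\vee\mathrm{Slide}_\mu$. By Theorem 1, $\mathrm{Reach}_\mu(\gamma,\gamma')$ holds iff a $\mu$-run of duration $t'-t$ joins the two states.

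*Existential until.* Every finite run extends to a maximal one. Hence $[\![\mathsf E\,\mu\,\mathsf U_{\bowtie\lambda}\,\varphi]\!](\gamma)$ can be defined as

$$[\![\mu]\!](\gamma)\wedge\exists\gamma_1,\gamma_2.\ \mathrm{Reach}_\mu(\gamma,\gamma_1)\wedge\mathrm{Step}(\gamma_1,\gamma_2)\wedge[\![\varphi]\!](\gamma_2)\wedge t_2-t\bowtie\lambda .$$

*Universal until.* Consider $\mathsf A\,\varphi\,\mathsf U_{\bowtie\lambda}\,\neg\mu$. The set $J=\{d\in\mathbb R:d\bowtie\lambda\}$ splits $\mathbb R$ into consecutive intervals $J^-,J,J^+$, some of which may be empty. Call a run *safe* if every $s_j$ with $j\ge1$ and $t_j\in J$ satisfies $\mu$.

A maximal run violates the until iff either it is safe, or it has a safe finite prefix whose last state violates $\varphi$. To see this, cut the run at the first state violating $\varphi$, if there is one. The formula therefore fails iff there is a finite safe run ending in a state that violates $\varphi$ or is a deadlock, or there is an infinite safe run.

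Dates are nondecreasing, so finite safe runs are described by

$$\begin{aligned}\mathrm{Safe}(\gamma,\gamma')=\exists\gamma_1,\gamma_2.\ &\big(\gamma_1=\gamma\vee(\mathrm{Reach}_\top(\gamma,\gamma_1)\wedge t_1-t\in J^-)\big)\wedge\mathrm{Reach}_\mu(\gamma_1,\gamma_2)\\ \wedge\ &\big(\gamma'=\gamma_2\vee\exists\gamma_3.\ \mathrm{Step}(\gamma_2,\gamma_3)\wedge t_3-t\in J^+\wedge\mathrm{Reach}_\top(\gamma_3,\gamma')\big).\end{aligned}$$

Let $\mathrm{Loop}(\gamma,\gamma')$ say that there are $N$ consecutive steps with delay zero from $\gamma'$, and that their targets all satisfy $[\![\mu]\!]$ if $t'-t\in J$. We claim that an infinite safe run from $\gamma$ exists iff $\mathrm{Safe}\wedge\mathrm{Loop}$ holds for some $\gamma'$.

If it holds, the $N$ steps repeat a state, and iterating the resulting cycle gives an infinite safe run. Conversely, in an infinite safe run, all dates from some position on lie in the same one of the three intervals. Take $\gamma'$ at this position and replay the next $N$ steps with zero delays. If the interval is $J$, the replayed states satisfy $\mu$ by downward closure. This proves the claim.

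Hence $\neg[\![\mathsf A\,\varphi\,\mathsf U_{\bowtie\lambda}\,\neg\mu]\!](\gamma)$ can be defined as

$$\exists\gamma'.\ \mathrm{Safe}(\gamma,\gamma')\wedge\big(\neg[\![\varphi]\!](\gamma')\vee\mathrm{Dead}(\gamma')\vee\mathrm{Loop}(\gamma,\gamma')\big).$$

Apart from its calls to subformulas, each of the two definitions is existential and of polynomial size. ∎

### C. Synthesis

The next lemma is standard: it is Fourier–Motzkin elimination, combined with the test-point method of [FR75].

**Lemma 5.** *Let $\Phi$ be a difference formula of quantifier depth $k$ whose terms have norm at most $K\ge1$.*

*(a) $\Phi$ is equivalent to a quantifier-free difference formula whose terms have norm at most $2^kK$.*

*(b) If only parameters are free in $\Phi$, and $\Phi$ is given by definitions as in Lemma 4, its truth at a rational valuation can be decided in polynomial space.*

*Proof.* (a) The negation of an atom is an atom. To eliminate $\exists z$ from a conjunction of atoms, add each lower bound on $z$ to each upper bound. The results are atoms, and norms at most double. Apply this to disjunctive normal forms, from the innermost quantifiers outwards.

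(b) Rescale so that all terms take integer values, of absolute value at most $C$. By (a), every subformula is a Boolean combination of comparisons between differences of its variables and integers of absolute value at most $2^kC$.

It therefore suffices to let the $i$-th nested variable range over the multiples of $2^{-i}$ of absolute value at most $i(2^kC+1)$. Indeed, given the earlier variables, this set contains all thresholds for the new one and meets every open interval that they delimit. Recursive evaluation then needs a stack of polynomially many numbers, each with polynomially many bits. ∎

**Theorem 2.** *For a $\mathrm{PTA}_I^U$ and a formula of $\mathrm{TCTL}^{\downarrow}$, the solution set is the set of rational points of a finite union of polyhedra, which can be computed in exponential time. The emptiness problem is PSPACE-complete.*

*Proof.* The solution set is defined by $\Phi=\exists\gamma.\ (\gamma\text{ is initial})\wedge[\![\varphi]\!](\gamma)$. Its quantifier depth $k$ and $\log K$ are polynomial in the input size. Let $H$ be the set of all terms of norm at most $2^kK$. It has exponentially many elements.

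A *cell* is a nonempty subset of $\mathbb R_+^M$ obtained by prescribing the sign of every term in $H$. By Lemma 5(a), the truth of $\Phi$ is constant on each cell.

Each cell contains a rational point of polynomial bit size. To see this, replace each of its strict inequalities $\lambda>0$ by $\lambda\ge\eta$, add $0\le\eta\le1$, and take a vertex maximizing $\eta$. This vertex has $\eta>0$, and it solves a nonsingular system of $M+1$ equations with coefficients of polynomial bit size. Cramer's rule gives the bound.

Enumerate all nonnegative rational points within this bound, and evaluate $\Phi$ at each by Lemma 5(b). This decides emptiness in polynomial space. Outputting the cell of each successful point performs synthesis in exponential time.

For hardness, take a quantified Boolean formula $Q_1b_1\cdots Q_nb_n\,\chi$ with $\chi$ in conjunctive normal form. Use one clock $x_l$ per literal $l$, and no parameters. An edge leads from the initial location to $c_0$. Two edges lead from $c_{i-1}$ to $c_i$, one resetting $x_{b_i}$ and the other $x_{\neg b_i}$.

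After $c_n$ comes one layer per clause, with one location of invariant $x_l\le0$ for each literal $l$ of the clause. All edges are present from $c_n$ to the first layer and between consecutive layers. The last layer is labeled $\mathit{ok}$, and $c_i$ is labeled $c_i$.

Put $\psi_n=\mathsf{EF}_{=0}\,\mathit{ok}$. Let $\psi_{i-1}$ be $\mathsf{EF}_{=0}(c_i\wedge\psi_i)$ if $Q_i=\exists$, and $\mathsf{AG}_{=0}(c_i\to\psi_i)$ otherwise. If $c_0$ is entered at date $1$ and no more time passes, the clocks equal to zero are exactly those of the chosen literals. So $\mathsf{EF}_{=1}(c_0\wedge\psi_0)$ holds iff the quantified formula is true. ∎

**Remark 1.** An explicit union of polyhedra needs exponential size, already for EF. Take a chain of $n$ choices, each between a location of invariant $x\le p_i-1$ and one of invariant $x\le q_i-1$. Its end is reachable iff $\bigwedge_i(p_i\ge1\vee q_i\ge1)$. There are $2^n$ solutions with $\{p_i,q_i\}=\{0,1\}$ for all $i$, and the midpoint of two of them is never a solution. So $2^n$ polyhedra are necessary.

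This example also shows that the algorithm of [ALR19], which only distinguishes zero from positive parameter values, presupposes nonnegative constants. Theorem 2 does not.

### D. Flat TCTL

We use the following result of Sontag [Son85]. For sentences of linear real arithmetic with coefficients in binary, truth is in NP for the prefix $\exists^*$ and in $\Sigma_2^p$ for the prefix $\exists^*\forall^*$.

**Theorem 3.** *For a $\mathrm{PTA}_I^U$ and a flat formula, one can compute in polynomial time a Boolean combination of existential formulas of linear real arithmetic that defines the solution set. Moreover:*

*(a) emptiness is $\Pi_2^p$-complete for flat TCTL, and already for AF;*

*(b) EG-emptiness is coNP-complete;*

*(c) untimed AG-emptiness is NL-complete on standard instances.*

*Here AF, EG and AG have propositional arguments. The hardness results hold for untimed formulas.*

*Proof.* The first claim is Lemma 4, with $t$ and all $r_x$ set to $0$. A nonempty set defined in linear real arithmetic contains a rational point. Nonemptiness is thus an $\exists^*\forall^*$ sentence of polynomial size, and an $\exists^*$ sentence in the case of EG. This gives the upper bounds in (a) and (b).

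For the lower bounds, let $\chi(b_1,\dots,b_n)$ be in conjunctive normal form, with at least one clause. Deciding $\exists b_1\cdots b_m\forall b_{m+1}\cdots b_n\,\neg\chi$ is $\Sigma_2^p$-complete [Sto76]. We use parameters $p_1,\dots,p_m$, a clock $z$, and a clock $x_l$ for each literal $l$.

The initial location has no invariant, and its only edge resets $z$ and leads to $c_0$. From $c_{i-1}$ to $c_i$ there are two branches, each through one intermediate location. The branch "true" resets $x_{\neg b_i}$, and the branch "false" resets $x_{b_i}$. The locations $c_i$ and the intermediate locations have invariant $z\le0$. For $i\le m$, the location on the branch "true" also has invariant $z<p_i$.

From $c_n$, edges without resets lead to the following sinks, all labeled $f$:

- for each clause $C$, a sink with invariant $\bigwedge_{l\in C}x_l\le0$;
- for each $i\le m$, a sink with invariant $x_{b_i}\le0\wedge z<p_i$.

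The graph is acyclic, and the branch "false" is always available. Hence a maximal run avoids $f$ iff it ends in a deadlock at $c_n$.

If the initial delay is zero, all clause edges can be taken. If it is positive, then $x_l=0$ at $c_n$ exactly when $l$ is false under the chosen assignment. A deadlock then occurs iff this assignment satisfies $\chi$ and $p_i=0$ for every $i\le m$ with $b_i$ false. Choosing $b_i$ true, for $i\le m$, requires $p_i>0$.

Therefore $\mathsf{EG}\neg f$ holds iff $\chi$ is satisfiable when each $b_i$ with $i\le m$ is fixed to the truth value of $p_i>0$. So $\mathsf{AF}f$ has a solution iff the quantified formula is true, which proves (a). Taking $m=0$ proves (b).

For (c), increasing a parameter of a standard instance only adds runs. Hence $\mathsf{AG}\,\pi$ has a solution iff the zero valuation is one. Runs can be replayed with zero delays. So the solution set is empty iff a nonempty path leads from the initial location to a location violating $\pi$, through locations whose invariants hold when all clocks and parameters are zero. This is directed graph reachability. ∎

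### E. Time-divergent runs

Maximal runs include Zeno runs. One may prefer the *divergent semantics*, in which $\mathsf E$ and $\mathsf A$ range over the infinite runs with unbounded dates.

Under this semantics, we add the release operator $\neg\mathsf A\,\neg\mu\,\mathsf U_{\bowtie\lambda}\,\neg\mu'$ to the grammar of monotone formulas. They then form the whole existential fragment of TCTL, and their negations form the universal fragment.

**Theorem 4.** *Under the divergent semantics, and with this larger grammar, synthesis for $\mathrm{PTA}_I^U$ and $\mathrm{TCTL}^{\downarrow}$ is possible in exponential time, and emptiness is in PSPACE.*

*Proof.* Replaying with the original delays preserves divergence. So monotone formulas, including releases, still define downward closed sets. It remains to adapt Lemma 4.

For a configuration $\gamma_1$ and $R\subseteq X$, let $\gamma_1^\theta$ be obtained by setting the date, and all $r_x$ with $x\in R$, to $\theta$. Encoding $R$ by Boolean variables, define

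$$\mathrm{Div}_\mu(\gamma)=\exists\gamma_1,R.\ \mathrm{Reach}_\mu(\gamma,\gamma_1)\wedge\gamma_1=\gamma_1^{t_1}\wedge\forall\theta\ge t_1\ \exists\theta'>\theta.\ \mathrm{Hop}_\mu(\gamma_1^\theta,\gamma_1^{\theta'}).$$

We claim that it holds iff a divergent $\mu$-run starts in $\gamma$.

Suppose that it holds. For any $\theta_0\ge t_1$, choosing $\theta=\theta_0+1$ gives a slide from $\gamma_1^{\theta_0}$ to some $\gamma_1^{\theta'}$ with $\theta'>\theta_0+1$. Chaining such slides gives a divergent $\mu$-run by Lemma 2.

Conversely, take a suffix of a divergent $\mu$-run in which every edge used occurs infinitely often. These edges form a strongly connected graph $S$. Lemma 3 applies to this suffix for every $b$, with $h$ large enough and always with the same $S$ and $R$. Part (a) provides $\gamma_1$. Since the dates are unbounded, part (b) provides a hop for every $\theta$. This proves the claim.

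In the translation of the existential until, add the conjunct $\mathrm{Div}_\top(\gamma_2)$. The negation of the universal until becomes

$$\exists\gamma'.\ \mathrm{Safe}(\gamma,\gamma')\wedge\Big(\mathrm{Div}_\mu(\gamma')\vee\big((\neg[\![\varphi]\!](\gamma')\vee t'-t\in J^+)\wedge\mathrm{Div}_\top(\gamma')\big)\Big).$$

Each alternative yields a divergent run violating the until. Conversely, such a run either has a safe prefix ending in a state violating $\varphi$, or is safe. In the latter case, its dates eventually stay in $J$ or in $J^+$. The definitions have polynomial size, so the upper-bound proof of Theorem 2 applies. ∎

## V. Undecidability outside the fragment

We return to maximal runs. A monotone formula may contain an unnegated existential until. We show that each of the three other possibilities leads to undecidability: a negated existential until, a universal until, and a negated universal until. This holds in either of the two restricted positions of Definition 3.

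### A. Transforming lower bounds into formulas

We combine two ideas of [ALR19]: moving guards into invariants, and detecting early transitions through an error location.

Let $\mathcal B$ be a PTA without invariants, with each equality split into two inequalities. We build a $\mathrm{PTA}_I^U$ $T(\mathcal B)$ with the same clocks and parameters. It keeps the locations of $\mathcal B$, gives them the additional label $\mathit{main}$, and gives each an edge to a new unlabeled sink without invariant. Each edge $e=(\ell,g,R,\ell')$ is replaced by:

- a location $m_e$ labeled $\mathit{test}$, whose invariant consists of the upper bounds of $g$;
- an edge from $\ell$ to $m_e$ without resets, and an edge from $m_e$ to $\ell'$ resetting $R$;
- for each lower bound of $g$, a sink labeled $\mathit{err}$ whose invariant is the negation of that bound, with an edge from $m_e$ without resets.

The variant $T'(\mathcal B)$ has one more clock $y$. It is reset on entering $m_e$, and $y\le0$ is added to $I(m_e)$. Moreover, the edges to the $\mathit{err}$ sinks leave from a new unlabeled location $k_e$ without invariant, which is entered from $m_e$ without resets. Put

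$$\kappa_1=\neg\,\mathsf E\,\mathit{test}\,\mathsf U\,\mathit{err},\qquad\kappa_2=\neg\mathit{test}\vee\mathsf A\,\mathit{test}\,\mathsf U\,\mathit{main},\qquad\kappa_3=\neg\mathit{test}\vee\neg\mathsf{AF}(\mathit{main}\vee\mathit{err}).$$

We interpret $\kappa_1$ and $\kappa_2$ in $T(\mathcal B)$, and $\kappa_3$ in $T'(\mathcal B)$.

**Lemma 6.** *Fix $v$ and $i\in\{1,2,3\}$.*

*(a) Let $\psi$ be built from propositions, Boolean operators and $\mathsf{EF}_{\bowtie c}$. Obtain $\psi^*$ by recursively replacing $\mathsf{EF}_{\bowtie c}\,\chi$ with $\mathsf E\,\kappa_i\,\mathsf U_{\bowtie c}(\mathit{main}\wedge\chi^*)$. Then $v(\mathcal B)$ satisfies $\psi$ iff the transformed automaton satisfies $\psi^*$.*

*(b) $v(\mathcal B)$ has an infinite run from its initial state iff the transformed automaton satisfies $\mathsf{EG}(\kappa_i\wedge(\mathit{main}\vee\mathit{test}))$.*

*Proof.* Call a state at $m_e$ *ready* if it satisfies the lower bounds of the guard of $e$. Delays preserve lower bounds. So, in $T(\mathcal B)$, a state at $m_e$ has a step to an $\mathit{err}$ sink iff it is not ready. The step to $\ell'$ is always available. In $T'(\mathcal B)$, no time passes in $m_e$, and $k_e$ is entered in a deadlock iff the state was ready. Thus each $\kappa_i$ fails exactly at the $\mathit{test}$ states that are not ready.

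A step of $\mathcal B$ with delay $d$ along $e$ is simulated by entering $m_e$ after delay $d$, in a ready state, and leaving it at once. Conversely, consider a passage from $\ell$ to $\ell'$ through a ready state at $m_e$. On leaving $m_e$, the lower bounds still hold, and the upper bounds hold by the invariant. The passage is therefore a step of $\mathcal B$ with the same total delay.

A run between $\mathit{main}$ states must alternate between $\mathit{main}$ and $\mathit{test}$ states. Claim (a) follows by induction on $\psi$, for all states of $\mathcal B$ at once. For (b), note also that no $\mathit{main}$ or $\mathit{test}$ state is a deadlock, so a maximal run staying in such states is infinite. ∎

### B. Untimed formulas of depth two

**Theorem 5.** *For each $i\in\{1,2,3\}$, emptiness is undecidable for $\mathrm{PTA}_I^U$ for each of the fixed formulas*

$$\mathsf E\,\kappa_i\,\mathsf U\,(\mathit{main}\wedge f)\qquad\text{and}\qquad\mathsf{EG}(\kappa_i\wedge(\mathit{main}\vee\mathit{test})).$$

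*For $i\in\{1,2\}$, this holds with three clocks and one bounded parameter, and also with two clocks and two unbounded parameters. For $i=3$, it holds with one more clock in each case.*

*Proof.* It suffices to give PTAs without invariants, with a location labeled $f$, such that EF-emptiness for $f$ is undecidable and every infinite run from the initial state visits $f$. After adding an unguarded self-loop at $f$, an infinite run exists iff $f$ is reachable, and Lemma 6 applies.

*Three clocks.* We recall the encoding of [ALR16]. Take a two-counter machine that either halts or has unbounded counters. Halting is undecidable for such machines, since a machine can be made to count its own steps [Min67].

Use a parameter $a\in[0,1]$ and clocks $x_1,x_2,z$. Between instructions, $z=0$ and $x_j=1-ac_j$, where $c_1,c_2$ are the counters. An initial edge with guard $z=a\wedge z>0$ enforces $a>0$. A second edge, with guard $z=1$, resets $z$.

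An update resets $x_1$ and $x_2$ once each, in either order, and then resets $z$. Each reset is guarded by an equality on the clock being reset. To increment $c_1$, the values tested for $(x_1,x_2,z)$ are $(1+a,1,1)$. To decrement it, they are $(1,1+a,1+a)$. The zero test compares $x_1$ with $1$ while $z=0$. The second counter is symmetric.

Runs follow the machine faithfully, and an increment blocks when it would make $ac_j>1$. So the halting location $f$ is reachable for some $a$ iff the machine halts, and no infinite run avoids $f$.

*Two clocks.* By [TW26, Theorem 1], EF-emptiness is undecidable for PTAs without invariants that have two clocks $x,y$, two integer parameters, only equality guards, and no infinite run from the initial state. Equality guards make dense and discrete time coincide for integer valuations.

To force a parameter $p$ to be an integer, prepend a location with a self-loop of guard $x=1\wedge y\le p$ resetting $x$. Its exit has guard $x=0\wedge y=p$ and resets both clocks. Doing so for both parameters creates no infinite run. ∎

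### C. One clock

The next proof uses two known ideas. Bruyère and Raskin test divisibility by a loop and an exact time bound [BR07]; their undecidability result has parameters, and quantifiers over them, in the formula. Robinson defines multiplication from least common multiples of consecutive integers [Rob49]. See also [AAL24] for a one-clock undecidability result on opacity.

**Theorem 6.** *There are a number $M$ and a TCTL formula of depth three, whose only time bounds are $=0$ and $=1$, for which emptiness is undecidable for $\mathrm{PTA}_I^U$ with one clock and $M$ parameters in $[0,1]$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93], there is a fixed system of equations in positive integers $n_1,\dots,n_k$ such that it is undecidable, given $n\ge1$, whether a solution with $n_1=n$ exists. We may assume that the equations have the forms

$$n_i=1,\qquad n_i=n_j,\qquad n_l=n_i+n_j\ (i\ne j),\qquad n_j=n_i(n_i+1).$$

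Indeed, move negative terms across and name all subterms. Then express products through $F(a+b)=F(a)+F(b)+2ab$, where $F(a)=a(a+1)$.

We build a PTA $\mathcal B_n$ without invariants, with one clock $x$ and parameters $u,p_1,\dots,p_k$. The intended encoding is $p_i=n_iu$. The initial location has a single edge, with guard $x\le1$ and no reset, to a location $\mathit{hub}$. Thus $\mathsf{EF}(\mathit{hub}\wedge\psi)$ says that $(\mathit{hub},\xi)\models\psi$ for some $\xi\in[0,1]$. We write this formula as $\exists\xi.\psi$.

Three kinds of tests on $\xi$ are implemented by separate branches from $\mathit{hub}$, each with a fresh label $g$.

- **$\xi\bowtie\lambda$.** Add an edge with guard $x\bowtie\lambda$ to a sink labeled $g$, and use $\mathsf{EF}_{=0}\,g$.
- **$\xi\in\lambda\mathbb N$.** Add an edge with guard $x=1$ resetting $x$. It leads to a location labeled $g$, which has a self-loop with guard $x=\lambda$ resetting $x$. The dates of arrival in this location are $1-\xi+j\lambda$ for $j\in\mathbb N$. Use $\mathsf{EF}_{=1}\,g$.
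- **$\xi=nu$.** Do the same with $\lambda=u$, but replace the loop by a chain of $n$ edges and label only its end with $g$.

Let $\psi$ be the conjunction of the following formulas:

1. $\exists\xi.\ \xi=p_i\wedge\xi>0\wedge\xi\in u\mathbb N$, for every $i$;
2. $\exists\xi.\ \xi=p_1\wedge\xi=nu$;
3. for each equation of the first three forms, $\exists\xi.\ \xi=\lambda\wedge\xi=\lambda'$, where $\lambda,\lambda'$ are its two sides with each $n_i$ replaced by $p_i$ and $1$ by $u$;
4. for each equation $n_j=n_i(n_i+1)$,
$$(\exists\xi.\ \xi=p_j\wedge C_i)\ \wedge\ \neg(\exists\xi.\ 0<\xi<p_j\wedge C_i),$$
where $C_i$ is $\xi\in p_i\mathbb N\wedge\xi\in(p_i+u)\mathbb N$.

Item 1 forces $u>0$ and $p_i=n_iu$ for positive integers $n_i$. Items 2 and 3 impose $n_1=n$ and the linear equations. Item 4 says that $n_j=\operatorname{lcm}(n_i,n_i+1)=n_i(n_i+1)$.

So every valuation satisfying $\psi$ gives a solution with $n_1=n$. Conversely, such a solution gives a satisfying valuation in $[0,1]^{k+1}$, with $u=1/\max_i n_i$.

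The formula $\psi$ has depth two and does not depend on $n$, which only determines the length of one chain in $\mathcal B_n$. Lemma 6(a) with $i=1$ gives the result for $T(\mathcal B_n)$ and $\psi^*$. ∎

The number of clocks is optimal, since without clocks there are no invariants and the automaton is a finite graph.

## VI. Proof of concept: a session with heartbeats

We solve a small instance by hand. A session starts in location $\mathit{on}$, with invariant $x\le p\wedge y\le q$. Here $p$ is a timeout and $q$ is the length of a lease. A self-loop resetting $x$ models a heartbeat. An edge leads to $\mathit{closing}$, with invariant $x\le p$, and another from there to $\mathit{off}$. These two edges reset nothing.

The formula $\mathsf{EF}_{\ge r}\,\mathit{off}$ asks whether a session can last $r$ time units. If $p=0$, no time can pass before $\mathit{off}$. If $p>0$, a slide with $R=\{x\}$ leads from $(\mathit{on},0,0)$ to $(\mathit{on},0,q)$, after which $p$ more time units can pass. No run does better. The solution set is

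$$r=0\ \vee\ (p>0\wedge r\le p+q).$$

A witness needs at least $r/p$ steps, so no finite unrolling of the loop yields this set.

The nested formula $\mathsf{AG}(\mathit{on}\to\mathsf{EF}_{\ge r}\,\mathit{off})$ asks for the same possibility after every heartbeat. When $p>0$, the states reached by heartbeats are $(\mathit{on},0,\theta)$ for $\theta\in[0,q]$, and at most $p+q-\theta$ time units remain. The solution set is $r\le p$, which also covers the case $p=0$.

## VII. Conclusion

With upper-bound invariants alone, every finite run can be summarized by linearly many hops and slides. This extends exact synthesis from reachability to $\mathrm{TCTL}^{\downarrow}$, still in exponential time, and settles AF-, EG- and AG-emptiness for this class. Relaxing either restriction of the fragment by a single untimed operator makes emptiness undecidable.

**Future work.** We have not minimized the number of parameters in Theorem 6, and we leave open full TCTL with one clock and one rational parameter. On the practical side, the formulas of Theorem 3 could be passed to a solver for linear real arithmetic; we have not implemented this.

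## References

- [AAL24] É. André, J. Arcile, E. Lefaucheux. Execution-time opacity problems in one-clock parametric timed automata. FSTTCS 2024.
- [ACD93] R. Alur, C. Courcoubetis, D. Dill. Model-checking in dense real-time. *Information and Computation* 104(1), 1993.
- [AHV93] R. Alur, T. Henzinger, M. Vardi. Parametric real-time reasoning. STOC 1993.
- [ALR16] É. André, D. Lime, O. H. Roux. Decision problems for parametric timed automata. ICFEM 2016.
- [ALR18] É. André, D. Lime, M. Ramparison. TCTL model checking lower/upper-bound parametric timed automata without invariants. FORMATS 2018.
- [ALR19] É. André, D. Lime, M. Ramparison. On the expressive power of invariants in parametric timed automata. ICECCS 2019. arXiv:1908.06633.
- [ALR22] É. André, D. Lime, O. H. Roux. Reachability and liveness in parametric timed automata. *Logical Methods in Computer Science* 18(1), 2022.
- [BBLS15] N. Beneš, P. Bezděk, K. G. Larsen, J. Srba. Language emptiness of continuous-time parametric timed automata. ICALP 2015.
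- [BH17] M. Blondin, C. Haase. Logics for continuous reachability in Petri nets and vector addition systems with states. LICS 2017.
- [BL09] L. Bozzelli, S. La Torre. Decision problems for lower/upper bound parametric timed automata. *Formal Methods in System Design* 35(2), 2009.
- [BR07] V. Bruyère, J.-F. Raskin. Real-time model-checking: parameters everywhere. *Logical Methods in Computer Science* 3(1), 2007.
- [CHT19] L. Clemente, P. Hofman, P. Totzke. Timed basic parallel processes. CONCUR 2019.
- [CJ99] H. Comon, Y. Jurski. Timed automata and the theory of real numbers. CONCUR 1999.
- [FQSW20] M. Fränzle, K. Quaas, M. Shirmohammadi, J. Worrell. Effective definability of the reachability relation in timed automata. *Information Processing Letters* 153, 2020.
- [FR75] J. Ferrante, C. Rackoff. A decision procedure for the first order theory of real addition with order. *SIAM Journal on Computing* 4(1), 1975.
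- [GH21] S. Göller, M. Hilaire. Reachability in two-parametric timed automata with one parameter is EXPSPACE-complete. STACS 2021.
- [HRSV02] T. Hune, J. Romijn, M. Stoelinga, F. Vaandrager. Linear parametric model checking of timed automata. *Journal of Logic and Algebraic Programming* 52–53, 2002.
- [JLR15] A. Jovanović, D. Lime, O. H. Roux. Integer parameter synthesis for real-time systems. *IEEE Transactions on Software Engineering* 41(5), 2015.
- [Mat93] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
- [Mil00] J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. HSCC 2000.
- [Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- [Rob49] J. Robinson. Definability and decision problems in arithmetic. *Journal of Symbolic Logic* 14(2), 1949.
- [Son85] E. Sontag. Real addition and the polynomial hierarchy. *Information Processing Letters* 20(3), 1985.
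- [Sto76] L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1976.
- [TW26] H. Tan, X. Wang. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773, 2026.
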